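\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Recovering Degree Orderings from Stationary Graph Signals: A Short Proof for All Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph neural networks (GNNs) can be trained on subgraphs selected from node features alone. The main guarantee behind this strategy, due to Wang, Ma, Mateos and Ruiz, says that the diagonal of the feature covariance reflects the degree ordering when the features are white noise passed through a monotone filter on a stochastic block model (SBM). Its proof combines matrix concentration, perturbation theory for operator H\"older functions, and the eigendecomposition of the expected Laplacian. We replace all three by one application of Jensen's inequality, using the fact that each coordinate vector is an approximate eigenvector of the rescaled Laplacian. The only probabilistic ingredient left is a chi-square tail bound. The proof is self-contained, has explicit constants, and applies to every simple graph and to all pairs of nodes at once. For increasing filters it gives the original statement with the same rates. For decreasing filters the printed statement has a sign error; we give a counterexample and prove the intended statement.
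\end{abstract}

\section{Introduction}
\label{sec:intro}

Graph neural networks (GNNs) are expensive to train on large graphs. A common remedy is to train on a subgraph and transfer the weights to the full graph. If the edges are unknown or unreliable, the subgraph must be chosen from the node features. Wang, Ma, Mateos and Ruiz \cite{wang} propose ranking the nodes by the diagonal of $\bX\bX^\top$, where $\bX$ is the feature matrix. Their main theorem \cite[Thm.~15, ``Diagonal reflects degree'']{wang} relates this ranking to the node degrees when $\bX$ is a stationary signal on a stochastic block model (SBM).

The hard part of their proof is to show that $[h^2(\bL)]_{ii}$ is close to $h^2(d_i/n)$, where $h$ is the filter, $\bL$ the rescaled Laplacian, $d_i$ the degree of node $i$, and $n$ the number of nodes. They do so by passing from $\bL$ to its expectation and back. In this note we show that the two numbers are close on every graph, for an elementary reason.\vspace{2pt}

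\noindent\textbf{Related work and our focus.} The closest work is \cite{wang}, which contains the only proof of the theorem known to us. Ranking nodes from filtered signals has also been studied for eigenvector centrality \cite{roddenberry,he}. The signal model comes from \cite{perraudin,marques}.

Our tools are classical. A diagonal entry of a matrix function is an average over the spectrum, and this is the basis of the quadrature bounds of Golub and Meurant \cite{golub}; the approximation used here is the one-node Gauss rule. Bounding $|\E g(Y)-g(\E Y)|$ by a centered moment of $Y$, for H\"older $g$, is the usual argument for Bernstein polynomials and is recorded, e.g., in \cite[Eq.~(1)]{gao}. The second moment of the Laplacian at a node is also well known. It appears in \cite[Ex.~11]{wang}, where it serves only for the filter $h(x)=x$, and among the local Laplacian moments of Johnston \cite[Lem.~3.1]{johnston}. Our contribution is to observe that this moment handles every H\"older filter, so that no random graph theory is needed.\vspace{2pt}

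\noindent\textbf{Approach, contributions, and outline.} Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:fine} proves a finite-sample ordering theorem for arbitrary graphs from two short lemmas. Section~\ref{sec:sbm} obtains the theorem of \cite{wang} by choosing one parameter, and explains the correction needed in its decreasing case. Section~\ref{sec:discussion} compares the two proofs. No result of \cite{wang} is used.

\section{Preliminary Background}
\label{sec:prelim}

Let $G$ be an undirected, unweighted graph without loops on the nodes $1,\ldots,n$. Write $\bA$ for its adjacency matrix, $d_i$ for its degrees, and $\bD=\mathrm{diag}(d_1,\ldots,d_n)$. The rescaled Laplacian is
\[
\bL=\frac{\bD-\bA}{n}=\bV\,\mathrm{diag}(\lambda_1,\ldots,\lambda_n)\,\bV^\top,
\]
with $\bV$ orthogonal. Each $\lambda_k$ lies in $[0,2]$ by Gershgorin's theorem. For $f:[0,2]\to\R$, the matrix $f(\bL)$ is obtained by replacing each $\lambda_k$ with $f(\lambda_k)$. We denote the $i$th coordinate vector by $\be_i$.

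\subsection{Stationary Graph Signals}

\begin{definition}[Stationary model {\cite[Def.~6]{wang}}]
\label{def:model}
Let $\bX_0\in\R^{n\times d}$ have independent $\mathcal{N}(0,1/d)$ entries. The features generated by a filter $h:[0,2]\to\R$ are
\[
\bX=h(\bL)\bX_0 .
\]
The graph may be deterministic, or random and independent of $\bX_0$.
\end{definition}

As in \cite[Thm.~15]{wang}, we assume that $h$ is $\beta$-H\"older with $0<\beta\le1$. Then $g:=h^2$ is bounded and $\beta$-H\"older, because $|g(x)-g(y)|\le2\|h\|_\infty|h(x)-h(y)|$. Fix $K\ge1$ such that, for all $x,y\in[0,2]$,
\begin{equation}
\label{eq:K}
0\le g(x)\le K,\qquad |g(x)-g(y)|\le K|x-y|^\beta .
\end{equation}

\subsection{Problem Statement}

Each node has a score, an expected score given $G$, and a normalized degree:
\[
s_i:=(\bX\bX^\top)_{ii},\qquad m_i:=[g(\bL)]_{ii},\qquad z_i:=d_i/n .
\]
Only the scores are observed. We must show that, with high probability, a sufficiently large gap $s_i-s_j$ forces a gap between $z_i$ and $z_j$, in the same direction if $g$ is increasing and in the opposite direction if $g$ is decreasing. Monotonicity need not be strict.

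\section{Fine Alignment via Jensen's Inequality}
\label{sec:fine}

\subsection{Nodewise Approximation}

We first compare $m_i$ with $g(z_i)$. This step is deterministic.

\begin{lemma}[Expected scores and degrees]
\label{lem:jensen}
For every graph and every node $i$,
\[
|m_i-g(z_i)|\le Kn^{-\beta/2}.
\]
\end{lemma}

\begin{proof}
The weights $p_k:=V_{ik}^2$ sum to one, and $m_i=\sum_kp_kg(\lambda_k)$. The vector $(\bL-z_i\bI)\be_i=-\bA\be_i/n$ has $d_i$ entries equal to $-1/n$ and all others zero. Hence
\begin{equation}
\label{eq:variance}
\sum_kp_k(\lambda_k-z_i)^2=\|(\bL-z_i\bI)\be_i\|_2^2=\frac{d_i}{n^2}\le\frac1n .
\end{equation}
By \eqref{eq:K} and Jensen's inequality for the concave function $t\mapsto t^{\beta/2}$,
\begin{align*}
|m_i-g(z_i)|&\le K\sum_kp_k|\lambda_k-z_i|^\beta\\
&\le K\Big(\sum_kp_k(\lambda_k-z_i)^2\Big)^{\beta/2}\le Kn^{-\beta/2}.\qedhere
\end{align*}
\end{proof}

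Next we compare $s_i$ with $m_i$. This is the textbook chi-square bound \cite[Ch.~2]{wainwright}, whose proof we include.

\begin{lemma}[Concentration of the scores]
\label{lem:chi}
For every node $i$ and every $u>0$,
\[
\Prob\big(|s_i-m_i|\ge Ku\big)\le2e^{-d\min\{u,1\}^2/8}.
\]
\end{lemma}

\begin{proof}
It suffices to treat $u\le1$ and to condition on $G$. Since $\|h(\bL)\be_i\|_2^2=m_i$, row $i$ of $\bX$ has independent $\mathcal{N}(0,m_i/d)$ entries. So $s_i$ has the law of $m_iZ$, where $Z$ is the average of $d$ independent copies of $\xi^2$, $\xi\sim\mathcal{N}(0,1)$. As $m_i\le K$, the probability is at most $\Prob(|Z-1|\ge u)$. For $|\theta|\le1/4$,
\[
\log\E e^{\theta(\xi^2-1)}=\log\frac{e^{-\theta}}{\sqrt{1-2\theta}}=\sum_{k\ge2}\frac{(2\theta)^k}{2k}\le2\theta^2 .
\]
Markov's inequality for $e^{\theta d(Z-1)}$ with $\theta=\pm u/4$ bounds each tail by $e^{d(u^2/8-u^2/4)}=e^{-du^2/8}$.
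\end{proof}

\subsection{Degree Ordering}

It remains to turn a gap in $g$ into a gap in degree. As in \cite{wang}, this follows from monotonicity and the H\"older condition.

\begin{theorem}[Degree ordering on arbitrary graphs]
\label{thm:general}
Let $g$ be monotone, and put $\sigma=1$ if it is increasing and $\sigma=-1$ if it is decreasing. Let $u\ge n^{-\beta/2}$. With probability at least $1-2ne^{-d\min\{u,1\}^2/8}$, all pairs of nodes $i,j$ satisfy
\begin{equation}
\label{eq:order}
s_i\ge s_j+5Ku\quad\Longrightarrow\quad\sigma(z_i-z_j)>u^{1/\beta}.
\end{equation}
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:jensen} and~\ref{lem:chi} and a union bound, with the stated probability
\begin{equation}
\label{eq:uniform}
|s_i-g(z_i)|<2Ku\quad\text{for all }i .
\end{equation}
On this event, $s_i\ge s_j+5Ku$ implies $g(z_i)-g(z_j)>Ku$. Then $\sigma(z_i-z_j)>0$ by monotonicity, and $|z_i-z_j|^\beta>u$ by \eqref{eq:K}.
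\end{proof}

\section{Case Study on the Stochastic Block Model}
\label{sec:sbm}

In an SBM, the nodes form $r$ communities of sizes $n_1,\ldots,n_r$, and two distinct nodes from communities $a$ and $b$ are joined independently with probability $P_{ab}$. With $\overline{\bA}=\E\bA$, the hypotheses in \cite{wang} are $d^{1/\alpha}\le n\le d^\alpha$ and
\begin{equation}
\label{eq:sbm}
\begin{gathered}
\sum_{i>j}\overline{A}_{ij}(1-\overline{A}_{ij})\ge\delta_1n^{1+\delta_2},\\
r\le(\log n)^{\delta_1},\qquad\min_an_a\ge n^{\delta_2},
\end{gathered}
\end{equation}
for fixed $\alpha,\delta_1,\delta_2>0$. Of these we need only $n\le d^\alpha$. We keep $\delta_2$ in the statement so that the thresholds match those of \cite{wang}. The constant $c$ below is the unspecified positive constant in the degree margin, called $C$ there.

\begin{theorem}[{\cite[Thm.~15]{wang}}, with the decreasing case corrected]
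\label{thm:main}
In Definition~\ref{def:model}, let $G$ have any distribution, for instance an SBM satisfying \eqref{eq:sbm}. Assume \eqref{eq:K} and $n\le d^\alpha$, and put
\[
N:=\min\{n^{\beta/2},n^{\delta_2},d^{1/2}\},\qquad c:=(5K)^{-1/\beta}.
\]
For all $\varepsilon,\tau>0$ there is a constant $C$, depending only on $\varepsilon,\tau,\alpha,\beta,\delta_2,K$, such that the following holds for all $i,j$.

If $h^2$ is increasing:
\begin{equation}
\label{eq:inc}
\Prob\left(\begin{array}{l}
s_i\ge s_j+N^{-1+\varepsilon}\ \text{ and}\\
d_i/n\le d_j/n+cN^{-(1-\varepsilon)/\beta}
\end{array}\right)\le Cn^{-\tau}.
\end{equation}

If $h^2$ is decreasing:
\begin{equation}
\label{eq:dec}
\Prob\left(\begin{array}{l}
s_i\ge s_j+N^{-1+\varepsilon}\ \text{ and}\\
d_i/n\ge d_j/n-cN^{-(1-\varepsilon)/\beta}
\end{array}\right)\le Cn^{-\tau}.
\end{equation}
In each case, the same bound holds for the union of the events over all pairs $i,j$.
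\end{theorem}

\begin{proof}
Take $u:=N^{-1+\varepsilon}/(5K)$, so that $u^{1/\beta}=cN^{-(1-\varepsilon)/\beta}$. The events in \eqref{eq:inc} and \eqref{eq:dec} then say exactly that \eqref{eq:order} fails.

We have $N\ge n^\kappa$ with $\kappa:=\min\{\beta/2,\delta_2,1/(2\alpha)\}$. For $n\ge n_0:=(5K)^{1/(\kappa\varepsilon)}$, this gives $u\ge1/N\ge n^{-\beta/2}$, so Theorem~\ref{thm:general} applies. Since $\sqrt d\ge N$,
\[
\sqrt d\,\min\{u,1\}\ge\frac{n^\eta}{5K},\qquad\eta:=\kappa\min\{\varepsilon,1\}>0 .
\]
The failure probability is therefore at most
\[
2n\exp\big(-n^{2\eta}/(200K^2)\big)\le Cn^{-\tau}.
\]
Taking $C\ge n_0^\tau$ covers $n<n_0$.
\end{proof}

Inequality \eqref{eq:inc} is the increasing case as stated in \cite{wang}. Inequality \eqref{eq:dec} is its mirror image: a clearly larger score indicates a smaller degree. This is the conclusion that the text of \cite{wang} draws for decreasing filters, and the one behind its sampling rule. The formula printed there, however, bounds by $Cn^{-\tau}$ the probability of
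\begin{equation}
\label{eq:printed}
s_i\le s_j+N^{-1+\varepsilon}\ \text{ and }\ z_i\ge z_j+cN^{-(1-\varepsilon)/\beta}.
\end{equation}
This event includes correctly ordered pairs, and the following example shows that no choice of constants makes that bound true.

\begin{example}[The correction is necessary]
\label{ex:sign}
Let $h(x)=2-x$, $\beta=1$, $\varepsilon=1/2$, and $d=n$ with $n$ divisible by $3$. Take two communities of sizes $n/3$ and $2n/3$, with $P_{11}=P_{22}=0$ and $P_{12}=1/2$. The sum in \eqref{eq:sbm} is $n^2/18$. So for large $n$ the hypotheses hold with $\alpha=\delta_1=1$ and $\delta_2=1/2$, and $N=\sqrt n$.

Choose $i$ in the smaller community and $j$ in the larger one. By the law of large numbers, $z_i\to1/3$ and $z_j\to1/6$ in probability. By \eqref{eq:uniform} with $u=n^{-1/4}$, also $s_i\to100/36$ and $s_j\to121/36$ in probability. Thus the probability of \eqref{eq:printed} tends to one for every fixed $c$.
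\end{example}

\begin{remark}[Intermediate results]
The two estimates on which \cite{wang} bases the theorem are recovered as well. Lemma~\ref{lem:jensen} implies \cite[Lem.~14]{wang}, with no exceptional event and no $n^{-\delta_2}$ term. Lemma~\ref{lem:chi} uses only $m_i\le K$, and with $u=(\log d)/\sqrt d$ and $n\le d^\alpha$ it gives
\[
\Prob\Big(\max_i|s_i-m_i|\ge\frac{K\log d}{\sqrt d}\Big)\le2d^{\alpha-(\log d)/8}.
\]
Up to the choice of constants, this is the fine alignment bound \cite[Thm.~10]{wang}.
\end{remark}

\section{Discussion}
\label{sec:discussion}

\subsection{Comparison with the Original Proof}

In \cite{wang}, the comparison of $m_i$ with $g(z_i)$ occupies the appendix and has four steps:
\begin{enumerate}
\item \textbf{Matrix concentration.} The matrix Bernstein inequality and Chernoff bounds control $\|\bL-\E\bL\|_{\mathrm{op}}$.
\item \textbf{Operator perturbation.} Theorems of Aleksandrov and Peller \cite{ap} convert this into a bound on $\|g(\bL)-g(\E\bL)\|_{\mathrm{op}}$. The case $\beta=1$ is treated separately and also uses a lower bound on $\|\bL-\E\bL\|_{\mathrm{op}}$.
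\item \textbf{Diagonalization.} The eigenvectors of $\E\bL$ are computed from the block structure, and the contribution of the $r$ block-constant ones is estimated.
\item \textbf{Return to the graph.} Concentration is used again to replace expected degrees by actual degrees.
\end{enumerate}
Lemma~\ref{lem:jensen} replaces all four. The saving comes from comparing $\bL$ with the scalar matrix $z_i\bI$, and only on the vector $\be_i$. A scalar matrix commutes with $\bL$, so the ordinary H\"older condition suffices. The conditions \eqref{eq:sbm} served only the four steps above, which is why they disappear.

\subsection{Sharpness of the Approximation}

Over all graphs, the order $n^{-\beta/2}$ in Lemma~\ref{lem:jensen} is optimal, even for monotone filters. For a prime $n\equiv1\pmod4$, the Paley graph is vertex-transitive of degree $(n-1)/2$. Its other adjacency eigenvalues are $(-1\pm\sqrt n)/2$, each of multiplicity $(n-1)/2$ \cite[Ch.~9]{brouwer}. Hence the nonzero eigenvalues of $\bL$ are $1/2\pm1/(2\sqrt n)$, and $m_i=\mathrm{tr}(g(\bL))/n$. Take $g(x)=1+\max\{x-1/2,0\}^\beta$. Then $h=\sqrt g$ is increasing and $\beta$-H\"older, and
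\[
m_i-g(z_i)=\frac{n-1}{2n}\,(2\sqrt n)^{-\beta}.
\]

\section{Conclusions}
\label{sec:conclusions}

The degree-ordering theorem rests on two facts. Weighted by the squared eigenvector entries at node $i$, the eigenvalues of $\bL$ lie at mean squared distance $d_i/n^2$ from $d_i/n$. Given the graph, the score of node $i$ is a scaled chi-square variable. Neither fact involves a random graph model, so the guarantee of \cite{wang}, with its decreasing case corrected, holds on every simple graph.

\end{document}
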